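\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{An elementary proof of the exact rate of convergence of the
Difference-of-Convex Algorithm (DCA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the worst-case $O(1/\sqrt N)$ bound of
Abbaszadehpeivasti, de Klerk and Zamani for the Difference-of-Convex Algorithm
(DCA), with the exact constants and under the original hypotheses. The earlier
proofs add up interpolation inequalities with suitably chosen multipliers and
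then verify a sum-of-squares identity. We instead compare the usual quadratic
upper and lower bounds of a convex function at one auxiliary point, apply the
triangle inequality, and maximize a quadratic in one real variable. The same
estimate serves for both terms of the decomposition. A univariate example
shows that the bound is attained for all admissible parameters.
\end{abstract}

\section{Introduction}

This paper concerns the difference-of-convex (DC) problem
\begin{equation}\label{P}
  \inf_{x\in\R^n}\ f(x):=f_1(x)-f_2(x),
\end{equation}
in which $f_1$ and $f_2$ are closed proper convex functions and $f$ has a
finite lower bound $f^\star$. The standard method for \eqref{P} is the DCA,
given as Algorithm~\ref{Alg}. Its history and its many applications are
surveyed in \cite{LP18}.

\begin{algorithm}[ht]
\caption{DCA}\label{Alg}
Given $x^1\in\R^n$, repeat for $k=1,2,\ldots$:
\begin{enumerate}
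\item Take a subgradient $g_2^k\in\partial f_2(x^k)$.
\item Take a minimizer $x^{k+1}$ of the convex function
      $x\mapsto f_1(x)-\langle g_2^k,x\rangle$.
\end{enumerate}
\end{algorithm}

The optimality condition of step 2 says that $g_1^{k+1}:=g_2^k$ belongs to
$\partial f_1(x^{k+1})$. We let $g_1^1$ be any element of $\partial f_1(x^1)$,
and measure progress by the residual $\|g_1^k-g_2^k\|$. For differentiable
$f_1$ and $f_2$ this is $\|\nabla f(x^k)\|$.

The classical descent estimate for the DCA is due to Pham Dinh and Le Thi
\cite{PL97}. Abbaszadehpeivasti, de Klerk and Zamani obtained the following
bound on the residual. Here $\F_{\mu,L}$ is the class of $\mu$-strongly convex,
$L$-smooth functions (see Section~\ref{sec:prelim}), and $I(s)$ equals $1$ for
$s\ge0$ and $0$ for $s<0$.

\begin{theorem}[Theorem 3.1 in \cite{AKZ}]\label{thm:AKZ}
Let $f_1\in\F_{\mu_1,L_1}$ and $f_2\in\F_{\mu_2,L_2}$, where $L_1>\mu_2$,
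$L_2>\mu_1$, and $L_1$ or $L_2$ is finite. Put $\Delta=f(x^1)-f^\star$. Then
$N$ iterations of Algorithm~\ref{Alg} give
\begin{equation}\label{AKZ}
  \min_{1\le k\le N+1}\|g_1^k-g_2^k\|
  \le\sqrt{\frac{\mathcal A\Delta}{\mathcal BN+\mathcal C}},
\end{equation}
where
\begin{align*}
\mathcal A&=2\bigl(L_1L_2-\mu_1L_2\,I(L_1-L_2)-\mu_2L_1\,I(L_2-L_1)\bigr),
\qquad \mathcal C=\frac{\mathcal A}{2(L_1-\mu_2)},\\
\mathcal B&=L_1+L_2+\mu_1\Bigl(\frac{L_1}{L_2}-3\Bigr)I(L_1-L_2)
                  +\mu_2\Bigl(\frac{L_2}{L_1}-3\Bigr)I(L_2-L_1).
\end{align*}
If $L_1$ or $L_2$ is infinite, the quotient in \eqref{AKZ} is read as a limit.
\end{theorem}

The proof in \cite{AKZ} is by performance estimation \cite{DT14}. It combines
the interpolation inequalities of Taylor, Hendrickx and Glineur \cite{THG17}
over all $N$ iterations, using two families of multipliers that were guessed
from numerical solutions of semidefinite programs.

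The simplest earlier proof that we know of is by Rotaru, Patrinos and Glineur
\cite[Section IV]{RPG24}; see also their later paper \cite{RPG25}. They reduce
the analysis to one iteration, and also allow a weakly convex term. For
$L_1\ge L_2$, the proof in \cite{RPG24} combines three interpolation
inequalities using the multiplier
$\frac{\mu_1(L_1-L_2)}{L_2(L_1-\mu_1)}$. The result is rewritten as a weighted
sum of four squares, and the signs of the weights are checked. The case
$L_2\ge L_1$ follows by symmetry.

More recently, Gratton and Toint \cite{GT26} gave a direct proof of an
$o(1/N)$ rate for the squared residual, when both terms are differentiable,
$f_1$ is strongly convex and $f_2$ has a Lipschitz gradient. Their argument
does not give the constants in \eqref{AKZ}, and it does not apply when
$\mu_1=\mu_2=0$.

\subsection*{Outline and contributions of this paper}

We prove Theorem~\ref{thm:AKZ} in full, without interpolation inequalities,
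multipliers or sum-of-squares identities. Our only tools are the two textbook
bounds \eqref{lower} and \eqref{upper} below. The new step is to pass to the
smallest residual at the start of the argument, not at the end. From then on
only the lengths of the vectors matter, and the constant is the maximum of a
quadratic in one variable.

Several ingredients are not new. We take the reduction to one iteration from
\cite{RPG24}, and the estimate at the last iterate from \cite[Lemma 2.1]{AKZ};
both are proved below. Bounding the step length from below by the residual is
standard and is used in \cite{GT26}. Comparing upper and lower bounds at an
auxiliary point is the classical way to prove cocoercivity
\cite[Theorem 2.1.5]{Nes18}.

Section~\ref{sec:prelim} contains the definitions and the one lemma that we
need. In Section~\ref{sec:main} we prove the theorem and show that its bound is
attained.

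\section{Basic Definitions and Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, and set $a/\infty=0$ for $a\in\R$. For $0\le\mu<\infty$ and
$0<L\le\infty$ with $\mu\le L$, the class $\F_{\mu,L}$ consists of the closed
proper functions $h$ on $\R^n$ such that $h-\frac\mu2\|\cdot\|^2$ is convex
and, if $L<\infty$, $h$ is differentiable on $\R^n$ with an $L$-Lipschitz
gradient. For $h\in\F_{\mu,L}$, $u\in\partial h(x)$ and all $z\in\R^n$, one has
\begin{align}
h(z)&\ge h(x)+\langle u,z-x\rangle+\tfrac\mu2\|z-x\|^2,\label{lower}\\
h(z)&\le h(x)+\langle u,z-x\rangle+\tfrac L2\|z-x\|^2
      \qquad\text{if }L<\infty;\label{upper}
\end{align}
see \cite[Theorem 5.24 and Lemma 5.7]{Beck}.

The next lemma bounds the linearization error of $h$ from below when both the
point and the subgradient have moved by a known amount.

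\begin{lemma}\label{lem}
Let $h\in\F_{\mu,L}$, $u\in\partial h(x)$ and $v\in\partial h(y)$. Let $r>0$
and $\ell$ be real numbers with $\mu<\ell\le L$. If $\|x-y\|\ge r$ and
$\|u-v\|\ge\ell r$, then
\[
  h(x)-h(y)-\langle v,x-y\rangle
  \ge\frac{r^2}{2}\left(\mu+\frac{(\ell-\mu)^2}{L-\mu}\right).
\]
\end{lemma}

\begin{proof}
For $L=\infty$ this follows from \eqref{lower}. Let $L<\infty$. For
$t\in[0,r]$ put $z=x-t\,\frac{u-v}{\|u-v\|}$. By \eqref{lower} at $y$ and
\eqref{upper} at $x$,
\begin{equation}\label{sandwich}
  h(y)+\langle v,z-y\rangle+\tfrac\mu2\|z-y\|^2
  \le h(z)\le
  h(x)+\langle u,z-x\rangle+\tfrac L2\|z-x\|^2 .
\end{equation}
Now $\langle u-v,x-z\rangle=t\|u-v\|\ge\ell rt$, and $\|z-y\|\ge r-t\ge0$ by
the triangle inequality. Hence
\begin{align*}
  h(x)-h(y)-\langle v,x-y\rangle
  &\ge\ell rt-\tfrac L2t^2+\tfrac\mu2(r-t)^2\\
  &=\tfrac\mu2r^2+(\ell-\mu)rt-\tfrac{L-\mu}{2}t^2 .
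\end{align*}
The right-hand side is largest at $t=\frac{\ell-\mu}{L-\mu}\,r\in[0,r]$, where
it equals the stated bound.
\end{proof}

\subsection{The DC problem}\label{sec:setting}

From now on $f_1\in\F_{\mu_1,L_1}$ and $f_2\in\F_{\mu_2,L_2}$, with $L_1$ or
$L_2$ finite. We keep the standing assumptions of \cite[Section 2.1]{AKZ}: the
iterates and subgradients in Algorithm~\ref{Alg} exist, and
\begin{equation}\label{standing}
  L_1>\mu_2,\qquad L_2>\mu_1 .
\end{equation}
(If one of these inequalities fails, then $f$ is concave or convex,
respectively.) We set
\[
  \ell=\min\{L_1,L_2\},\qquad
  (\mu,L)=\begin{cases}(\mu_1,L_1)&\text{if }L_1\ge L_2,\\
                       (\mu_2,L_2)&\text{if }L_1<L_2.\end{cases}
\]
Thus one of $f_1,f_2$ lies in $\F_{0,\ell}$ and the other in $\F_{\mu,L}$.
Moreover, $\ell$ is finite, and $\mu<\ell\le L$ by \eqref{standing}.

\section{Analysis of the DCA for smooth $f_1$ or $f_2$}\label{sec:main}

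The idea of the proof is as follows. In each iteration, the subgradient of
$f_1$ changes by the current residual and the subgradient of $f_2$ by the next
one. If all residuals are large, then both subgradients move far, and so does
the iterate. Lemma~\ref{lem} turns this into a decrease of $f$.

We state the result in a compact form, and check afterwards that it is
Theorem~\ref{thm:AKZ}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\Delta=f(x^1)-f^\star$. Then
$N\ge1$ iterations of Algorithm~\ref{Alg} give
\begin{equation}\label{main}
  \min_{1\le k\le N+1}\|g_1^k-g_2^k\|^2
  \le\frac{2\Delta}{\dfrac{\kappa}{\ell^2}\,N+\dfrac1{L_1-\mu_2}},
  \qquad\text{where}\quad
  \kappa=\ell+\mu+\frac{(\ell-\mu)^2}{L-\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\epsilon=\min_{1\le k\le N+1}\|g_1^k-g_2^k\|$ and $r=\epsilon/\ell$. We
may assume that $\epsilon>0$. Fix $k\le N$. Since $g_1^{k+1}=g_2^k$,
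\[
  \|g_1^k-g_1^{k+1}\|=\|g_1^k-g_2^k\|\ge\ell r,\qquad
  \|g_2^k-g_2^{k+1}\|=\|g_1^{k+1}-g_2^{k+1}\|\ge\ell r .
\]
One of $f_1,f_2$ has an $\ell$-Lipschitz gradient, so $\|x^k-x^{k+1}\|\ge r$.
Again since $g_1^{k+1}=g_2^k$,
\begin{equation}\label{split}
\begin{split}
  f(x^k)-f(x^{k+1})
  ={}&\bigl[f_1(x^k)-f_1(x^{k+1})-\langle g_1^{k+1},x^k-x^{k+1}\rangle\bigr]\\
   &+\bigl[f_2(x^{k+1})-f_2(x^k)-\langle g_2^k,x^{k+1}-x^k\rangle\bigr].
\end{split}
\end{equation}
Lemma~\ref{lem} applies to both brackets. It gives $\frac{r^2}2\ell$ for the
function in $\F_{0,\ell}$, and
$\frac{r^2}2\bigl(\mu+\frac{(\ell-\mu)^2}{L-\mu}\bigr)$ for the function in
$\F_{\mu,L}$. So each iteration decreases $f$ by at least $\kappa r^2/2$, and
\[
  f(x^1)-f(x^{N+1})\ge\frac{\kappa N}{2\ell^2}\,\epsilon^2 .
\]
It remains to add the inequality
\[
  f(x^{N+1})-f^\star\ge\frac{\epsilon^2}{2(L_1-\mu_2)} .
\]
This is trivial if $L_1=\infty$. Otherwise put $g=g_1^{N+1}-g_2^{N+1}$ and
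$z=x^{N+1}-g/(L_1-\mu_2)$. By \eqref{upper} for $f_1$ and \eqref{lower} for
$f_2$,
\[
  f^\star\le f(z)
  \le f(x^{N+1})+\langle g,z-x^{N+1}\rangle
     +\tfrac{L_1-\mu_2}2\|z-x^{N+1}\|^2
  =f(x^{N+1})-\frac{\|g\|^2}{2(L_1-\mu_2)},
\]
and $\|g\|\ge\epsilon$.
\end{proof}

To see that \eqref{main} is the square of \eqref{AKZ}, note that
$2\mathcal C/\mathcal A=1/(L_1-\mu_2)$. So we only need
$2\mathcal B/\mathcal A=\kappa/\ell^2$. If $L_1\ne L_2$ are finite, this holds
because
\[
  \mathcal A=2\ell(L-\mu),\qquad
  \ell\,\mathcal B=\ell L+\ell^2+\mu L-3\mu\ell=\kappa\,(L-\mu).
\]
Letting $L\to\infty$ covers the case of an infinite constant. If $L_1=L_2$,
then $\kappa=2\ell$, $\mathcal B=2(\ell-\mu_1-\mu_2)$ and
$\mathcal A=\ell\mathcal B$, so both sides equal $2/\ell$. (When
$L_1=L_2=\mu_1+\mu_2$, the quotient in \eqref{AKZ} has the form $0/0$, and
\eqref{main} is what remains after cancelling the common factor.) This
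completes the proof of Theorem~\ref{thm:AKZ}.

The special cases listed in \cite[Corollary 3.1]{AKZ} follow by substitution.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the quantity
$\min_{1\le k\le N+1}\|g_1^k-g_2^k\|^2$ is at most
\begin{enumerate}
\item[i)] $\dfrac{2L_2^2\Delta}{(L_2+\mu_1)N}$ if $L_1=\infty$;
\item[ii)] $\dfrac{2L_1^2(L_1-\mu_2)\Delta}{(L_1^2-\mu_2^2)N+L_1^2}$
           if $L_2=\infty$;
\item[iii)] $\dfrac{2L_1L_2\Delta}{(L_1+L_2)N+L_2}$
           if $L_1,L_2<\infty$ and $\mu_1=\mu_2=0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The one-iteration estimate in \cite[Theorem 3.1]{RPG24} gives separate weights
to the two residuals. Theorem~\ref{thm:AKZ} does not need this, but in the
convex setting it also follows from \eqref{sandwich}, which holds for every
$z$. With $h,x,y,u,v$ as in Lemma~\ref{lem} and $\mu<\ell\le L<\infty$, put
\[
  \theta=\frac{\ell-\mu}{L-\mu},\qquad p=\frac{u-v}{\ell},\qquad
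  z=x-\theta p .
\]
Then $\theta L+(1-\theta)\mu=\ell$, and
\[
  \|z-y\|^2=(1-\theta)\|x-y\|^2-\theta(1-\theta)\|p\|^2+\theta\|x-y-p\|^2 .
\]
Dropping the last term, we obtain from \eqref{sandwich} that
\[
  h(x)-h(y)-\langle v,x-y\rangle
  \ge(1-\theta)\,\frac\mu2\|x-y\|^2+\theta\,\frac{\|u-v\|^2}{2\ell}.
\]
For $L=\infty$ and $\theta=0$ this is \eqref{lower}. Suppose that
$L_1\ge L_2$, the other case being symmetric. Apply this inequality to both
brackets in \eqref{split}, with $\theta=1$ for $f_2$, and use
$\ell\|x^k-x^{k+1}\|\ge\|g_1^{k+1}-g_2^{k+1}\|$. The result is
\[
  f(x^k)-f(x^{k+1})\ge\frac{\theta}{2\ell}\,\|g_1^k-g_2^k\|^2
  +\frac{\ell+(1-\theta)\mu}{2\ell^2}\,\|g_1^{k+1}-g_2^{k+1}\|^2,
\]
which is the estimate for regime $p_1$ in \cite{RPG24}.
\end{remark}

\subsection{An example to prove tightness}

The proof of Theorem~\ref{thm:main} indicates what a worst case should look
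like: the iterates lie on a line, all steps have length $r$, and all residuals
equal $\ell r$. The following example has these properties with $r=1$. It is of
the same piecewise quadratic type as the example in \cite[Section 3.1]{AKZ},
which has $L_2=\infty$ and $\mu_1=\mu_2=0$. Tightness for general parameters is
also studied in \cite{RPG24,RPG25}, and we claim no priority for it.

\begin{example}
Let the parameters be as in Section~\ref{sec:setting}, so that
$\mu_i\le\ell\le L_i$ for $i=1,2$. For $0<s<1$ put
\[
  \phi_i(s)=\max\{\mu_is,\ \ell-L_i(1-s)\}\in[0,\ell].
\]
For $x\le0$ let $f_1(x)=\ell x+\frac{L_1}2x^2$ and $f_2(x)=\frac{\mu_2}2x^2$;
if $L_1=\infty$, this means $f_1(0)=0$ and $f_1(x)=\infty$ for $x<0$. Extend
both functions continuously to $[0,\infty)$ by
\[
  f_1'(j+s)=\ell(j+1)+\phi_1(s),\qquad
  f_2'(j+s)=\ell(j+1)-\phi_2(1-s),\qquad j=0,1,2,\ldots
\]
Each $f_i'$ is piecewise linear with slopes $\mu_i$ and $L_i$. It is continuous
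if $L_i<\infty$, and otherwise its jumps are upward and at integers. Hence
$f_i\in\F_{\mu_i,L_i}$. Moreover, $\ell(j+1)\in\partial f_1(j)$ and
$\ell j\in\partial f_2(j)$ for all integers $j\ge0$. Therefore
\[
  x^k=N+1-k,\qquad g_1^k=\ell(x^k+1),\qquad g_2^k=\ell x^k,
  \qquad k=1,\ldots,N+1,
\]
is a run of Algorithm~\ref{Alg} in which every residual equals $\ell$.

On the positive axis, $f'(j+s)=\phi_1(s)+\phi_2(1-s)\ge0$. One of the $\phi_i$
equals $\ell s$, and the other equals
$\mu s+\max\{0,\ \ell-\mu-(L-\mu)(1-s)\}$. Their integrals over $(0,1)$ add up
to $\kappa/2$, so $f(x^1)=\kappa N/2$. The minimum of $f$ is attained on
$(-\infty,0]$ and equals $f^\star=-\ell^2/(2(L_1-\mu_2))$. Thus
\[
  2\Delta=\kappa N+\frac{\ell^2}{L_1-\mu_2},
\]
and both sides of \eqref{main} equal $\ell^2$.
\end{example}

\section{Conclusion}

The exact rate of the DCA found in \cite{AKZ} follows from the quadratic upper
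and lower bounds on $f_1$ and $f_2$ together with the triangle inequality. We
have treated convex $f_1$ and $f_2$ only. The proof of Lemma~\ref{lem} uses
$\mu\ge0$, and it would be interesting to find an equally direct argument for
the weakly convex regimes of \cite{RPG24,RPG25}.

\end{document}
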